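# Tight High-Probability Adaptivity Gaps for Stochastic Multi-Value Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a transplant center can afford a limited number of donor tests and wants to serve as many patients as possible. This is a stochastic probing problem. For monotone submodular objectives and prefix-closed constraints, Bradac, Singla, and Zuzic showed that fixing all probes in advance loses at most a factor of $2$ in expectation, however many outcomes a probe has.

We show that this guarantee cannot be improved to hold with high probability, and we determine what is lost. Let the non-adaptive strategy miss its target with probability $\epsilon\le 1/16$, let the adaptive strategy miss its target with probability $\epsilon/2$, and write $\ell=\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. For the same objectives and constraints, the worst-case ratio of the best targets is $\Theta(\sqrt\ell)$ for Bernoulli probes and $\Theta(\sqrt{t\ell})$ for probes with $2\le t\le\ell$ outcomes. With arbitrarily many outcomes it is $(1+o(1))\ell$ as $\epsilon\to0$. Thus the Bernoulli and multi-value models, which have the same gap in expectation, separate in the lower tail. Up to constants, these lower bounds need only a partition matroid rank function and a cardinality constraint. More generally, we find the gap up to constants for every adaptive failure probability $\delta\le\epsilon/2$.

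## 1 Introduction

Suppose a transplant center tests donors one at a time. A test reveals which patient, if any, the donor can serve, and different tests are independent. The center has a fixed number of tests and wants to serve many distinct patients.

This is an instance of *stochastic multi-value probing* (SMP) [BSZ19]. Each element takes one of several *types* at random, and a probe reveals the type. The probed sequence must satisfy a prefix-closed constraint, and the reward is a function $f$ of the types seen. An *adaptive* strategy chooses each probe after seeing the earlier outcomes. A *non-adaptive* strategy fixes all probes at the start, so they can be run in parallel.

For monotone submodular $f$, the cost of giving up adaptivity is known exactly in expectation. Gupta, Nagarajan, and Singla [GNS17] bounded it by a factor of $3$ for Bernoulli elements. Bradac, Singla, and Zuzic [BSZ19] showed that it is exactly $2$, both for Bernoulli elements and for any number of types.

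A center that runs its plan only once may want a guarantee that rarely fails. The result of [BSZ19] does not provide one. If an adaptive strategy always earns $\theta$, then applying that result to $\min\{f,\theta\}$ gives a non-adaptive strategy that earns $\theta/4$, but only with constant probability. We cannot repeat this strategy to boost the probability, because that would violate the probing constraint. So we ask:

> *If an adaptive strategy reaches a target with high probability, what fraction of the target can a non-adaptive strategy reach with high probability? Does the number of types matter?*

We show that no constant fraction is possible, and that the number of types does matter.

### 1.1 Overview of Results

Let $\mathsf{adap}_\delta$ be the largest target that some adaptive strategy reaches with probability at least $1-\delta$. Let $\mathsf{alg}_\epsilon$ be the largest target that some non-adaptive strategy reaches with probability at least $1-\epsilon$. We write $\mathrm{GAP}_t(\delta,\epsilon)$ for the worst-case ratio $\mathsf{adap}_\delta/\mathsf{alg}_\epsilon$ over monotone submodular functions and prefix-closed constraints, with at most $t$ types per element. The case $t=\infty$ allows any finite number of types. Throughout,
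$$L=\ln\frac1\epsilon,\qquad \ell=\frac{L}{\ln L},\qquad s=\ln\frac\epsilon\delta,$$
with $s=\infty$ when $\delta=0$.

Our first result, proved in §4, finds the gap of the full multi-value model, including the leading constant.

**Theorem 1.1.** *As $\epsilon\to0$, uniformly over $0\le\delta\le\epsilon/2$,*
$$\mathrm{GAP}_\infty(\delta,\epsilon)=(1+o(1))\,\ell .$$
*For $\epsilon\le1/16$, the gap is at least $\lfloor\ell/2\rfloor$ even if the constraint is a cardinality constraint and the adaptive strategy must never fail.*

Our main result, proved in §5, gives the dependence on all three parameters.

**Theorem 1.2.** *For $2\le t\le\infty$, $0<\epsilon\le1/16$, and $0\le\delta\le\epsilon/2$,*
$$\mathrm{GAP}_t(\delta,\epsilon)=\Theta\Big(\min\Big\{\ell,\ \sqrt{t\ell},\ t\Big(1+\frac Ls\Big)\Big\}\Big),$$
*with absolute implied constants. The lower bound holds for unweighted rank functions of partition matroids, and for Bernoulli elements when $t=2$. When $\delta\ge\epsilon^2$ it holds under a cardinality constraint.*

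The table lists two regimes next to the bound in expectation.

| Guarantee | Bernoulli | $2\le t\le\ell$ types | Any number of types |
|---|---|---|---|
| Expectation [BSZ19] | $2$ | $2$ | $2$ |
| $\delta\le\epsilon^2$ | $\Theta(1)$ | $\Theta(t)$ | $(1+o(1))\ell$ |
| $\delta=\epsilon/2$ | $\Theta(\sqrt\ell)$ | $\Theta(\sqrt{t\ell})$ | $(1+o(1))\ell$ |

The upper bounds show that a good non-adaptive strategy exists. They do not find it efficiently.

Some slack between $\delta$ and $\epsilon$ is necessary, as we show in Appendix A.

**Proposition 1.3.** *For every $\delta\in(0,1)$ we have $\mathrm{GAP}_2(\delta,\delta)=\infty$, even for linear functions of Bernoulli elements.*

### 1.2 Techniques and Challenges

**Lower Bounds:** In our examples a probe returns a color or a blank, and the reward is the number of distinct colors. The adaptive strategy never probes an element that could repeat a color. Any fixed set of probes, however, gives many chances to some single color. These probes can all be wasted without being blank, which makes failure much more likely. The adaptive strategy has a disadvantage too: when it fails, its few successes can occur at many different times. Balancing these two effects gives the square root in Theorem 1.2.

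**Upper Bounds:** The proofs in [GNS16, GNS17, BSZ19] follow a random walk down the decision tree. A typical walk says little about rare failures, so we steer the walk towards low values. Assuming that every fixed path fails with probability more than $\epsilon$, we show that the steering is cheap enough that the tree fails with probability more than $\delta$.

There are two difficulties. The first is that we may lose only a factor of $2$ in probability, so we cannot afford a constant-factor loss in the exponent of a tail bound. We work with a Gibbs measure that weights a set $A$ of types by $e^{-\lambda f(A)}$. Submodularity would let us apply the FKG inequality to it, but the rule that each element has exactly one type destroys positive correlation. We therefore let an element take any *set* of types, with weights tuned at each node. The resulting upper bound on a path's failure probability cancels the cost of steering, up to a single factor $e^\lambda$.

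The second difficulty is paying for this factor, since $\lambda$ must be large to keep the value low. We split the walk into phases with increasing $\lambda$. Each phase steers less than it could, and its savings pay for the next phase.

### 1.3 Further Related Work

For matroid constraints, Asadpour and Nazerzadeh [AN16] proved a tight gap of $e/(e-1)$ in expectation. The Bernoulli case of our example in §5.2 is their coverage example with different parameters. For XOS and subadditive functions, the gap in expectation is polylogarithmic in the number of elements [LLZ25, RS26].

Other work on risk in submodular optimization gives approximation algorithms, for example for conditional value-at-risk [ZT18] and for worst-case adaptive objectives [Tan21]. Comparing an adaptive process with its resampled version is the subject of decoupling for tangent sequences [dlPG99]. We are not aware of earlier published bounds on high-probability adaptivity gaps for submodular probing.

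When outcomes are adversarial, nature faces an online covering problem with submodular cost. Koufogiannakis and Young [KY13] give a $t$-competitive algorithm for such problems, which explains the term $t$ in Theorem 1.2. Our first example in §4.2 is a randomized form of the folklore adversary for that problem. Correlation inequalities were used for submodular tail bounds in [CVZ10], and measures proportional to $e^{-f}$ are the log-supermodular models studied in [DK14].

## 2 Stochastic Multi-Value Probing with a Failure Probability

We recall the model of [BSZ19] and then define the gap.

### 2.1 Valuations and Strategies

Each element $i$ of a finite universe $V$ has a finite set $T_i$ of types. These sets are disjoint, and their union is $T$. Independently for each $i$, the type $X_i$ equals $x\in T_i$ with probability $p_x>0$. For $S\subseteq V$ let $X_S=\{X_i:i\in S\}$.

The value of $S$ is $f(X_S)$, where $f:2^T\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. We write $A+x=A\cup\{x\}$ and $f_A(x)=f(A+x)-f(A)$. This marginal is non-negative and non-increasing in $A$. An element is *Bernoulli* if it has two types, one of which always has marginal zero.

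The constraint is a prefix-closed family of sequences of distinct elements, called *feasible*. A cardinality constraint allows all sequences up to a given length. A *non-adaptive strategy* is a feasible sequence. An *adaptive strategy* is a decision tree all of whose root-leaf paths are feasible. Each internal node $v$ probes an element, whose set of types we denote by $T_v$, and has one child per type. We write $S(X)$ for the set of elements that the tree probes.

### 2.2 Quantiles and Adaptivity Gaps

For a finitely supported random variable $Y$ and $\delta\in[0,1)$, let $\mathrm{quant}_\delta(Y)=\max\{\theta:\Pr[Y<\theta]\le\delta\}$. Then
$$\mathrm{quant}_\delta(Y)\le y\iff \Pr[Y\le y]>\delta. \tag{1}$$

**Definition 2.1 (High-probability adaptivity gap).** Let $\mathsf{adap}_\delta$ be the maximum of $\mathrm{quant}_\delta(f(X_{S(X)}))$ over adaptive strategies. Let $\mathsf{alg}_\epsilon$ be the maximum of $\mathrm{quant}_\epsilon(f(X_S))$ over feasible $S$. Then $\mathrm{GAP}_t(\delta,\epsilon)$ is the infimum of all $C$ such that $\mathsf{adap}_\delta\le C\cdot\mathsf{alg}_\epsilon$ in every instance with $|T_i|\le t$ for all $i$.

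Randomization helps neither kind of strategy, because the failure probability of a mixture is an average. The gap is at least $1$, as a single element that is active with probability close to $1$ shows (or a deterministic one, when $\delta=0$).

Our proofs use one outside result.

**Fact 2.2 (FKG inequality [FKG71]).** *Let $\mu$ be a probability measure on $2^T$ with $\mu(A\cup A')\mu(A\cap A')\ge\mu(A)\mu(A')$ for all $A,A'$. Then any two non-decreasing functions on $2^T$ have non-negative covariance under $\mu$.*

## 3 Steering the Random Walk

This section develops the tools for all our upper bounds. For a *fixed* set $S\subseteq V$, define
$$q(S)=\Pr[f(X_S)\le1].$$
The function $q$ is non-increasing. By monotonicity of $f$ and independence,
$$q(S\cup S')\le q(S)\,q(S')\quad\text{for disjoint }S,S'. \tag{2}$$

### 3.1 Reducing to Small Types

Call a decision tree *normalized* if $f(\{x\})\le1$ for every type $x$, and $q(S)\ge e^{-L}$ for the element set $S$ of every root-leaf path. For such a tree, define
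$$\Psi(C)=\mathbb E\left[\frac{\mathbf 1\{f(X_{S(X)})\le C\}}{q(S(X))}\right].$$

**Lemma 3.1.** *Suppose every normalized tree with at most $t$ types per element has $\Psi(C)>0$ and $\Psi(C)\ge\delta/\epsilon$. Then $\mathrm{GAP}_t(\delta,\epsilon)\le C$.*

*Proof.* Fix an instance, an adaptive strategy, and a number $y>\mathsf{alg}_\epsilon$. Discard the elements that are not in the tree, and divide $f$ by $y$. By (1), every root-leaf path $S$ has $\Pr[f(X_S)\le1]>\epsilon$.

Call a type $x$ *small* if $f(\{x\})\le1$, and let $w_i>0$ be the probability that $X_i$ is small. Condition every element on being small, and delete the other types and their subtrees. Let $q$ and $\Psi$ refer to this new instance, and put $W(S)=\prod_{i\in S}w_i$. A set of value at most $1$ contains only small types, so $W(S)q(S)>\epsilon$ on every path. In particular, the new tree is normalized.

The original probability of a surviving leaf is $W(S)$ times its new probability, and $W(S)>\epsilon/q(S)$. So the original strategy has value at most $C$ with probability strictly greater than $\epsilon\Psi(C)\ge\delta$. Undoing the scaling and using (1) gives $\mathsf{adap}_\delta\le Cy$. Now let $y$ decrease to $\mathsf{alg}_\epsilon$. ∎

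### 3.2 Labeling the Decision Tree

The next lemma is the main step. It finds at each node a distribution $\nu_v$ on cheap types that increases no probability by more than a factor $\beta_v$. The same factors bound the failure probability of every fixed path.

**Lemma 3.2.** *Consider a decision tree with at most $t$ types per element and $f(\{x\})\le1$ for all $x$. Let $\lambda>0$ and $B\in(1,\infty]$. We can give each internal node $v$ real numbers $\beta_v\in[1,B]$ and $\kappa_v\ge0$ and prices $c_v:T_v\to[0,1]$, so that $v$ is of one of two kinds:*

- *A **capped** node has $\beta_v=B$ and $\kappa_v\le B$. There are none if $B=\infty$.*
- *An **uncapped** node has a probability distribution $\nu_v$ on $T_v$ with $\nu_v(x)\le\beta_vp_x$. It satisfies $\kappa_v\le\beta_v-1$ and, if $t$ is finite, $\kappa_v\le t\ln\beta_v$.*

*Moreover, let $v_1,\dots,v_k$ be any path of internal nodes starting at the root, with element set $S$. Put $U=\sum_j\ln\beta_{v_j}$ and $K=\frac1\lambda\sum_j\kappa_{v_j}$. Then:*

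*(a) $q(S)\le e^{\lambda-U}$.*

*(b) $f(\{x_1,\dots,x_k\})\le K+\sum_jc_{v_j}(x_j)$ for all choices of $x_j\in T_{v_j}$.*

*(c) $\sum_{j:\,v_j\text{ uncapped}}\mathbb E_{x\sim\nu_{v_j}}[c_{v_j}(x)]\le K$.*

Parts (b) and (c) each charge $K$ once. This parallels the factor of $2$ in the "super-strategy" argument of [BSZ19], with a sample from a Gibbs measure in place of their resampled path. We first show how to use the lemma, and prove it in §3.4.

### 3.3 Phases and Credit

Fix a normalized tree. We divide the walk from the root to a leaf into consecutive *phases*. A phase has parameters $(\lambda,B,\eta)$ with $\eta\in[0,1]$. When it starts, we apply Lemma 3.2 to the current subtree, with the same function $f$. The phase ends at a leaf, or earlier by a stopping rule that depends on the steps taken so far. The last phase always continues to a leaf.

Each step reveals a type and is also marked *free* or *paid*. We define two probability laws on these marked walks.

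- **The true law $\mathbf P$.** At an uncapped node $v$, the step is free with type $x$ with probability $\nu_v(x)/\beta_v$. It is paid with type $x$ with probability $p_x-\nu_v(x)/\beta_v$. At a capped node, it is paid and has type $x$ with probability $p_x$.
- **The steered law $\mathbf Q$.** At an uncapped node, multiply the probability of each paid outcome by $\eta$, and that of each free outcome by $\beta_v-\eta(\beta_v-1)$. At a capped node the multiplier is $1$.

At an uncapped node the free outcomes have total $\mathbf P$-probability $1/\beta_v$, so the steered probabilities sum to $1$. Under $\mathbf P$, each step has type $x$ with probability $p_x$ given the past. So $\mathbf P$ is the actual run of the adaptive strategy.

For one phase, let $S$ be its set of elements, $N$ its number of paid steps, and $\Lambda$ the product of the multipliers of its steps. Let $U$ and $K$ be as in Lemma 3.2. The *value* of the phase is $f(X_S)$, and its *credit* is
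$$\ln\frac1{q(S)}-\ln\Lambda .$$
A phase that never starts has value and credit zero. By subadditivity, the value of the whole walk is at most the sum of the values of its phases.

**Claim 3.3.** *Under $\mathbf Q$, every phase has the following properties.*

*(a) $U\le L+\lambda$, and the credit is at least $U-\lambda-\ln\Lambda\ge-\lambda$.*

*(b) The value is at most $N+R$, where $R\ge0$ and $\mathbb E_{\mathbf Q}[R]\le2\,\mathbb E_{\mathbf Q}[K]$.*

*(c) If $e\le B<\infty$, then $K\le BU/\lambda$.*

*Proof.* (a) The set $S$ lies on a root-leaf path, so $e^{-L}\le q(S)\le e^{\lambda-U}$. Each multiplier is at most $\beta_v$, so $\Lambda\le e^U$.

(b) Let $R$ be $K$ plus the prices of the types seen in free steps. Prices are at most $1$, so Lemma 3.2(b) bounds the value by $N+R$. Given the past and given that the step at $v$ is free, its type has distribution $\nu_v$. So that step contributes a free price of at most $\mathbb E_{x\sim\nu_v}[c_v(x)]$ in conditional expectation. By Lemma 3.2(c), these quantities sum to at most $K$ on every path.

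(c) An uncapped node has $\kappa_v\le\beta_v-1\le\beta_v\ln\beta_v\le B\ln\beta_v$. A capped node has $\kappa_v\le B\le B\ln\beta_v$. ∎

**Claim 3.4.** *If the credits of the phases sum to at least $-\sigma$ with $\mathbf Q$-probability one, then*
$$\Psi(C)\ge e^{-\sigma}\,\mathbf Q[\text{the walk has value at most }C].$$

*Proof.* Let $\omega$ be a marked walk with $\mathbf Q(\omega)>0$ and element set $S$. The ratio $\mathbf Q(\omega)/\mathbf P(\omega)$ is the product of the $\Lambda$'s of its phases. By (2), $q(S)$ is at most the product of their $q$'s. Hence $\mathbf P(\omega)/q(S)\ge e^{-\sigma}\mathbf Q(\omega)$. Sum over the walks of value at most $C$. ∎

A phase can lose up to $\lambda$ credit. We next describe two phases that earn credit. The first does no steering, so it needs no credit to start.

**Claim 3.5 (Honest phase).** *For $m>0$, run a phase with parameters $(1,e,1)$ until $U\ge m+1$. Its credit is non-negative, and is at least $m$ if the stopping condition is met. Its expected value under $\mathbf Q$ is at most $7(m+2)$.*

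*Proof.* Here $\Lambda=1$, so the credit is $\ln(1/q(S))\ge\max\{0,U-1\}$. Each step adds at most $1$ to $U$, so $U\le m+2$.

A step is paid with probability $1-1/\beta_v\le\ln\beta_v$ at an uncapped node, and with probability $1=\ln\beta_v$ at a capped node. Thus $\mathbb E_{\mathbf Q}[N]\le\mathbb E_{\mathbf Q}[U]$. By Claim 3.3(b) and (c), the expected value is at most $(1+2e)(m+2)\le7(m+2)$. ∎

The second phase risks $m$ credit, but earns a logarithmic factor more for the same value.

**Claim 3.6 (Saving phase).** *For an integer $m\ge2$, run a phase with parameters $(m,\sqrt m,1/\sqrt m)$ until $N=m$. Its credit is at least $-m$, and is at least $\frac m2\ln m-m$ if the stopping condition is met. Its expected value under $\mathbf Q$ is at most $3m$.*

*Proof.* A paid step has multiplier $1/B$ at an uncapped node and $1$ at a capped node. In both cases this is at most $\beta_v/B$. So $\Lambda\le e^UB^{-N}$, and by Claim 3.3(a) the credit is at least $N\ln B-m$.

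At an uncapped node, the step is paid with $\mathbf Q$-probability
$$\frac{\beta_v-1}{B\beta_v}\ge\frac{\kappa_v}{B^2}=\frac{\kappa_v}\lambda .$$
At a capped node this probability is $1\ge\kappa_v/\lambda$. Hence $\mathbb E_{\mathbf Q}[K]\le\mathbb E_{\mathbf Q}[N]\le m$, and Claim 3.3(b) finishes the proof. ∎

### 3.4 Proof of Lemma 3.2

For $r\in\mathbb R_{\ge0}^T$, put $h_x=e^{r_x}-1$ and $h^A=\prod_{x\in A}h_x$. Define
$$Z(r)=\sum_{A\subseteq T}h^Ae^{-\lambda f(A)},\qquad \mu_r(A)=\frac{h^Ae^{-\lambda f(A)}}{Z(r)} .$$
Since $f$ is submodular, $\mu_r$ satisfies the hypothesis of Fact 2.2. Write $\langle\cdot\rangle_r$ for expectation over $A\sim\mu_r$, and let
$$F(r)=\langle f(A)\rangle_r,\qquad c_r(x)=\langle f_A(x)\rangle_r,\qquad a_r(x)=\langle e^{-\lambda f_A(x)}\rangle_r .$$
Marginals lie in $[0,1]$, so $c_r(x)\in[0,1]$ and $a_r(x)\in[e^{-\lambda},1]$. Also $Z(0)=1$ and $F(0)=0$. We write $\partial_x$ for $\partial/\partial r_x$.

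**Claim 3.7.** *For all $r$ and $x$:*

*(a) $\partial_x\ln Z(r)=a_r(x)$.*

*(b) $\partial_xF(r)\ge a_r(x)c_r(x)$, and $\partial_xc_r(y)\le0$ for every type $y$.*

*(c) $\lambda F(r)\le\sum_yr_y-\ln Z(r)$.*

*Proof.* Since $\partial_xh_x=1+h_x$, every function $g:2^T\to\mathbb R$ satisfies
$$\partial_x\sum_Ah^Ae^{-\lambda f(A)}g(A)=(1+h_x)\sum_{A\not\ni x}h^Ae^{-\lambda f(A+x)}g(A+x)=\sum_Ah^Ae^{-\lambda f(A+x)}g(A+x).$$
Taking $g=1$ gives (a). The quotient rule then gives
$$\partial_x\langle g\rangle_r=\langle e^{-\lambda f_A(x)}g(A+x)\rangle_r-a_r(x)\langle g\rangle_r .$$
If $g$ is non-decreasing, then both $e^{-\lambda f_A(x)}$ and $g(A+x)$ are non-decreasing in $A$. By Fact 2.2,
$$\partial_x\langle g\rangle_r\ge a_r(x)\,\langle g(A+x)-g(A)\rangle_r\ge0 .$$
Taking $g=f$, and then $g(A)=-f_A(y)$, gives (b). Finally, Jensen's inequality gives $e^{\lambda F(r)}\le\langle e^{\lambda f}\rangle_r=\prod_y(1+h_y)/Z(r)$, which is (c). ∎

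We now relate $Z$ to the true model, in which each element has exactly one type. Define
$$\rho(y)=\begin{cases}y&\text{if }0\le y\le1,\\ 1+\ln y&\text{if }y\ge1,\end{cases}\qquad\text{and}\qquad\psi(y)=e^{\rho(y)} .$$
The function $\rho$ is continuously differentiable and concave with $\rho(0)=0$, so it is subadditive. The function $\psi$ equals $e^y$ on $[0,1]$ and $ey$ on $[1,\infty)$. So it is convex, with $\psi(0)=1$ and $\psi(y)\ge ey$ for all $y\ge0$.

**Claim 3.8.** *Let $S\subseteq V$ and let $\beta_i>0$ for $i\in S$. Put $r_x=\rho(\beta_ip_x)$ for $x\in T_i$ with $i\in S$, and $r_x=0$ otherwise. Then*
$$Z(r)\ge\mathbb E\big[e^{-\lambda f(X_S)}\big]\cdot\prod_{i\in S}(e\beta_i).$$

*Proof.* Fix $i\in S$ and $A\subseteq T\setminus T_i$, and let $g_x=e^{-\lambda f_A(x)}\in(0,1]$. For $x\in T_i$, convexity of $\psi$ gives
$$1+h_xg_x=(1-g_x)\psi(0)+g_x\psi(\beta_ip_x)\ge\psi(\beta_ip_xg_x).$$
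Using submodularity of $f$, then this inequality with subadditivity of $\rho$, and then $\psi(y)\ge ey$, we get
$$\begin{aligned}
\sum_{A'\subseteq T_i}h^{A'}e^{-\lambda f(A\cup A')}
&\ge e^{-\lambda f(A)}\prod_{x\in T_i}(1+h_xg_x)\\
&\ge e^{-\lambda f(A)}\,\psi\Big(\beta_i\sum_{x\in T_i}p_xg_x\Big)\\
&\ge e\beta_i\sum_{x\in T_i}p_xe^{-\lambda f(A+x)} .
\end{aligned}$$
Apply this inequality inside the sum defining $Z(r)$, once for each $i\in S$. ∎

*Proof of Lemma 3.2.* We label the tree from the top down. Each node $v$ inherits a vector $r^v$ supported on the types of its proper ancestors, and the root inherits $0$. For $b\ge0$, let $r(b)$ equal $\rho(bp_x)$ at each $x\in T_v$ and agree with $r^v$ elsewhere. No element repeats on a path, so $r(0)=r^v$. Define
$$\varphi_v(b)=\sum_{x\in T_v}\rho(bp_x),\qquad G_v(b)=\ln Z(r(b))-\ln Z(r^v).$$
By Claim 3.7(a),
$$G_v'(b)=\sum_{x\in T_v}p_x\,\rho'(bp_x)\,a_{r(b)}(x). \tag{3}$$
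So $G_v$ is strictly increasing, and $e^{-\lambda}\varphi_v(b)\le G_v(b)\le\varphi_v(b)\le b$. Since $\varphi_v$ is unbounded, there is a unique $b^*$ with $G_v(b^*)=1$, and $b^*\ge1$.

Let $\beta_v=\min\{b^*,B\}$, and call $v$ capped if $b^*>B$. Every child of $v$ inherits $r(\beta_v)$. Set
$$\kappa_v=\varphi_v(\beta_v)-G_v(\beta_v),\qquad c_v(x)=c_{r(\beta_v)}(x),\qquad \nu_v(x)=\int_0^{\beta_v}p_x\,\rho'(bp_x)\,a_{r(b)}(x)\,db .$$

We first check the properties of a single node. We have $0\le\kappa_v\le\beta_v\le B$. Since $\rho'\le1$ and $a_r\le1$, we also have $\nu_v(x)\le\beta_vp_x$. Suppose $v$ is uncapped. By (3), $\nu_v$ has total mass $G_v(\beta_v)=1$. Also $\kappa_v=\varphi_v(\beta_v)-1\le\beta_v-1$. Finally, $\varphi_v(1)=1$ and
$$b\,\varphi_v'(b)=\sum_{x\in T_v}\min\{bp_x,1\}\le t,$$
so $\kappa_v\le t\ln\beta_v$.

Now fix a path $v_1,\dots,v_k$, and let $r$ be the vector inherited by the children of $v_k$. Then
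$$\ln Z(r)=\sum_jG_{v_j}(\beta_{v_j})\le k\qquad\text{and}\qquad\sum_xr_x=\sum_j\varphi_{v_j}(\beta_{v_j}).$$
In particular, Claim 3.7(c) gives $F(r)\le K$.

(a) By Markov's inequality and Claim 3.8,
$$q(S)\le e^\lambda\,\mathbb E\big[e^{-\lambda f(X_S)}\big]\le e^\lambda Z(r)\,e^{-k-U}\le e^{\lambda-U}.$$

(b) For every $A\subseteq T$ we have $f(\{x_1,\dots,x_k\})\le f(A)+\sum_jf_A(x_j)$. Averaging over $A\sim\mu_r$ bounds the left side by $F(r)+\sum_jc_r(x_j)$. The inherited vectors only increase along the path, so $c_r(x_j)\le c_{v_j}(x_j)$ by Claim 3.7(b).

(c) At every node $v$, the two parts of Claim 3.7(b) give
$$F(r(\beta_v))-F(r^v)\ge\int_0^{\beta_v}\sum_{x\in T_v}p_x\,\rho'(bp_x)\,a_{r(b)}(x)\,c_{r(b)}(x)\,db\ge\sum_{x\in T_v}\nu_v(x)c_v(x)\ge0 .$$
Along the path, the left sides sum to $F(r)\le K$. ∎

## 4 Adaptivity Gaps for Any Number of Types

In this section we prove Theorem 1.1. Here and in §5 we assume $\epsilon\le1/16$ and $\delta\le\epsilon/2$. Thus $L>e$ and $\max\{e,\sqrt L\}\le\ell\le L$.

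### 4.1 Upper Bound of $(1+o(1))\ell$

We first earn some credit and then steer as hard as possible. In the second phase the only paid steps are at capped nodes, and a path has few of these.

*Proof of the upper bound in Theorem 1.1.* Fix a normalized tree, and let
$$m=\frac{L}{\ln^2L},\qquad B=\max\Big\{e,\ \frac{L}{\ln^4L}\Big\}.$$
Run the honest phase with parameter $m$, followed by a phase with parameters $(m,B,0)$. The second phase starts only after the first has earned $m$ credit, and it loses at most $m$. So the total credit is non-negative.

Under $\mathbf Q$, every paid step of the second phase is at a capped node and adds $\ln B$ to $U$. By Claim 3.3, this phase has $N\le(L+m)/\ln B$ and $K\le B(L+m)/m$. So the value of the walk is at most $(L+m)/\ln B$ plus a non-negative random variable with mean at most $7(m+2)+2B(L+m)/m$. By Markov's inequality, with $\mathbf Q$-probability at least $1/2$ the value is at most
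$$C=\frac{L+m}{\ln B}+14(m+2)+\frac{4B(L+m)}m .$$
Claim 3.4 gives $\Psi(C)\ge1/2$, and Lemma 3.1 gives $\mathrm{GAP}_\infty(\delta,\epsilon)\le C$.

As $L\to\infty$, the first term of $C$ is $(1+o(1))\ell$ and the others are $O(L/\ln^2L)=o(\ell)$. ∎

Since $C/\ell$ is continuous in $L$, this also gives $\mathrm{GAP}_\infty(\delta,\epsilon)=O(\ell)$ for all $\epsilon\le1/16$.

### 4.2 Lower Bound of $\lfloor\ell\rfloor$

In the examples here and in §5.2, each type is either blank or carries one color, and $f$ counts distinct colors. This is the rank function of a partition matroid in which the blanks are loops.

**Lemma 4.1.** *For every integer $2\le m\le\ell$, we have $\mathrm{GAP}_m(0,\epsilon)\ge m$.*

**Example:** For each nonempty $D\subseteq[m]$ there is an element whose color is uniform in $D$. A sequence $D_1,D_2,\dots$ is feasible if $D_1=[m]$ and each later set is obtained by deleting one color from the previous set.

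**Analysis:** The adaptive strategy always deletes the color it has just seen. It collects all $m$ colors with certainty.

For a fixed nonempty sequence, choose a color in its last set. Every probe returns this color with probability at least $1/m!>m^{-m}\ge e^{-\ell\ln L}=\epsilon$. Hence $\mathsf{alg}_\epsilon\le1$ by (1). ∎

Since $\mathsf{adap}_\delta\ge\mathsf{adap}_0$, taking $m=\lfloor\ell\rfloor$ matches the bound in §4.1.

#### Lower Bound of $\lfloor\ell/2\rfloor$ for a cardinality constraint

**Example:** Let $m=\lfloor\ell/2\rfloor$, and take $m^2$ colors. For each set $D$ of fewer than $m$ colors, there is an element whose color is uniform outside $D$. Any $m$ elements may be probed.

**Analysis:** The adaptive strategy lets $D$ be the set of colors seen so far, and always gets value $m$.

Any $m$ fixed elements exclude at most $m(m-1)<m^2$ colors in total, so some color is possible for all of them. They all return it with probability at least $m^{-2m}>\epsilon$. Hence $\mathsf{alg}_\epsilon\le1$. This completes the proof of Theorem 1.1. ∎

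## 5 Adaptivity Gaps for $t$ Types

In this section we prove Theorem 1.2. We give the upper bounds in §5.1 and the lower bound in §5.2.

### 5.1 Upper Bounds of $O(t(1+L/s))$ and $O(\sqrt{t\ell})$

*Proof of the upper bound in Theorem 1.2.* The bound $O(\ell)$ was shown in §4.1. It is the smallest of the three when $t>\ell$, so assume $t\le\ell$ and fix a normalized tree.

A phase with parameters $(\lambda,\infty,0)$ has no paid steps under $\mathbf Q$, and has $K\le tU/\lambda$ by Lemma 3.2. By Claim 3.3, its credit is at least $-\lambda$ and its expected value is at most
$$2t\,(1+L/\lambda). \tag{4}$$

*The bound $O(t(1+L/s))$.* Use only this phase, with $\lambda=\min\{s/2,L\}$. Let
$$C=8t(1+L/\lambda)\le16\,t(1+L/s).$$
Markov's inequality and Claim 3.4 give $\Psi(C)\ge\frac34e^{-\lambda}>0$. Since $e^{-s/2}\le2^{-1/2}<\frac34$, we also have $\Psi(C)\ge e^{-s}=\delta/\epsilon$. So Lemma 3.1 bounds the gap by $C$.

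*The bound $O(\sqrt{t\ell})$.* Let $m=\lceil\sqrt{t\ell}\,\rceil\ge3$ and $\lambda=\frac m2\ln m$. Run three phases in order:

1. the honest phase with parameter $m$;
2. the saving phase with parameter $m$;
3. a phase with parameters $(\lambda,\infty,0)$.

If the walk ends in the first phase, its credit is non-negative. If it ends in the second, its total credit is at least $m-m=0$. If it ends in the third, its total credit is at least $m+(\lambda-m)-\lambda=0$.

We have $t\le m$ and $\ln m\ge\frac12\ln\ell\ge\frac14\ln L$. Hence $tL/\lambda\le8t\ell/m\le8m$. By Claims 3.5 and 3.6 and by (4), the expected value of the walk under $\mathbf Q$ is at most
$$7(m+2)+3m+18m\le33m .$$
Markov's inequality and Claim 3.4 give $\Psi(66m)\ge1/2$. So Lemma 3.1 bounds the gap by $66m$. ∎

### 5.2 Lower Bound

The next example covers the range in which the two failure probabilities are polynomially related.

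**Lemma 5.1.** *Let $2\le t\le\ell$ and $s\le L$. Even under a cardinality constraint, $\mathrm{GAP}_t(\delta,\epsilon)$ is at least*
$$m=\Big\lfloor\tfrac1{16}\min\big\{\sqrt{t\ell},\ tL/s\big\}\Big\rfloor .$$

We may assume $m\ge2$, which forces $\ell\ge32$.

**Example:** Let $d=t-1$, and take $m+d-1$ colors. Set
$$\alpha=\frac d{m+d-1},\qquad n=\Big\lfloor\frac L{(4-3\alpha)\ln t}\Big\rfloor .$$
Since $2\le t\le\ell\le L$, we have $m\le\lfloor\ell/4\rfloor\le n\le L^2$.

For each set $D$ of $d$ colors there are $n$ elements. Each of them is blank with probability $t^{-4}$, and otherwise has a color uniform in $D$. Any $n$ elements may be probed. Every element has $t$ types, and is Bernoulli when $t=2$.

**Analysis:** Consider first a non-adaptive strategy. By monotonicity we may assume that it probes exactly $n$ elements. By averaging, some color is possible for $j\ge\alpha n$ of them. Each of these $j$ elements is blank or has that color with probability at least $1/d>1/t$. Each other element is blank with probability $t^{-4}$. So the value is at most $1$ with probability greater than
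$$t^{-j-4(n-j)}\ge t^{-(4-3\alpha)n}\ge\epsilon .$$
Hence $\mathsf{alg}_\epsilon\le1$.

The adaptive strategy probes only elements all of whose colors are still unseen. This is possible as long as it has seen fewer than $m$ colors. If it fails to reach value $m$, then some $n-m+1$ of its $n$ probes are blank. By a union bound, this has probability at most
$$\binom n{m-1}t^{-4(n-m+1)}\le t^{-4(n+1)}(nt^4)^m\le\exp\Big(-\frac{4L}{4-3\alpha}+6m\ln L\Big). \tag{5}$$
Since $d\ge t/2$,
$$\frac4{4-3\alpha}=1+\frac{3d}{d+4m-4}\ge1+\frac{3t}{t+8m}.$$
So (5) is at most $e^{-L-s}=\delta$ provided that
$$(s+6m\ln L)(t+8m)\le3tL .$$

To check this, note that $s\le L$ and $m\le tL/(16s)$ give $s(t+8m)\le\frac32tL$. Also, $m\le\ell/16$ and $m^2\le t\ell/256$ give
$$6m(t+8m)\ln L\le6\Big(\frac1{16}+\frac1{32}\Big)t\ell\ln L<tL .$$
Hence $\mathsf{adap}_\delta\ge m$. ∎

*Proof of the lower bound in Theorem 1.2.* If $t>\ell$, replace $t$ by $\lfloor\ell\rfloor\ge2$. This reduces the minimum in the theorem by a factor of at most $2$. So assume $t\le\ell$.

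If $s\le L$, that is, if $\delta\ge\epsilon^2$, then the minimum is at most $2\min\{\sqrt{t\ell},tL/s\}$. The bound follows from Lemma 5.1 and the trivial lower bound of $1$.

If $s>L$, then the minimum is at most $2t$, and Lemma 4.1 with $m=t$ applies. For $t=2$ the required bound is only a constant, so the trivial one-element instance from §2.2 also suffices. When $\delta=0$, that instance is a degenerate Bernoulli element that is always active. ∎

## A Unbounded Gap for Equal Failure Probabilities

*Proof of Proposition 1.3.* Fix an integer $m\ge2$ and let $z>0$ be small. Take Bernoulli elements $u_1,\dots,u_m$ of weight $1$, where $u_j$ is active with probability $p_j=z^{2^{m-j}}$. Let $q_j$ be the probability that at most one of $u_1,\dots,u_j$ is active. Put $P_0=1$ and
$$P_j=p_1\cdots p_j,\qquad \pi_j=P_{j-1}(1-p_j),\qquad H=\sum_{j=1}^m\frac{\pi_j}{q_j}.$$

We first estimate $H$ as $z\to0$ with $m$ fixed. We have $q_1=1$. For $j\ge2$ we have $1-q_j\le m^2p_{j-1}p_j$, because the $p_j$ increase. Since $P_m/P_j=z^{2^{m-j}-1}$, it follows that
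$$\pi_j\Big(\frac1{q_j}-1\Big)=O(P_j\,p_{j-1})=O\big(P_m\,z^{2^{m-j}+1}\big)=O(z^2P_m).$$
As $\sum_j\pi_j=1-P_m$, we get $H=1-P_m+O(z^2P_m)$. Also $H\to1$ and $q_j\to1$. So we can fix $z$ with $H<1$ and $\delta<Hq_j$ for all $j$.

Add Bernoulli elements $u'_1,\dots,u'_m$ of weight $m$, where $u'_j$ is *inactive* with probability $\delta/(Hq_j)$. The value is the total active weight. The feasible sequences are the prefixes of $(u_1,\dots,u_j,u'_j)$ for $j\in[m]$.

Every feasible sequence has value at most $1$ with probability at least $\delta/H>\delta$. So $\mathsf{alg}_\delta\le1$.

The adaptive strategy probes $u_1,u_2,\dots$ until it finds an inactive $u_j$, and then probes $u'_j$. If every $u_j$ is active, it already has value $m$. Its value is therefore below $m$ with probability $\sum_j\pi_j\,\delta/(Hq_j)=\delta$. So $\mathsf{adap}_\delta\ge m$, and $m$ was arbitrary. ∎
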